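# Weighted versus censoring complete estimation for clustered competing risks: sharp efficiency bounds under shared frailty

Claude

*Autonomous unpublished manuscript*

## Abstract

In the marginal additive subdistribution hazards model, the estimator based on censoring complete data serves as the benchmark for inverse probability of censoring weighting. We compare their asymptotic variances when clusters have at most $m$ members and censoring is independent of outcomes and covariates. If censoring times are independent within clusters, weighting is at least as efficient as the benchmark. If outcomes and censoring times follow shared frailty models, weighting can inflate the variance, and the exact worst-case factor is $(m+1)^2/(4m)$. If, in addition, the covariates have finitely many possible paths and a fraction $g$ of the potential censoring times reach the end of follow-up, covariate-stratified weights have the exact worst-case factor $1+(1-g)(m-1)^2/(4m)$. This factor is minimax among regular asymptotically linear estimators whose influence function is a sum over individual records. For unstratified weights, a loss linear in $m$ can occur even with independent outcomes, and in matched pairs the loss has no bound. Modified weights remove the loss when each cluster has a single censoring time, or when administrative censoring times are recorded and dropout is independent.

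## 1 Introduction

Regression for the subdistribution hazard keeps a participant in the risk set after a competing event, until the time at which that participant would have been censored. Fine and Gray (1999) distinguished censoring complete (CC) data, in which this time is recorded, from right-censored data, in which it is replaced through inverse probability of censoring weighting (IPCW). Zhou et al. (2012) extended the proportional model to clustered data. Chen, Esserman and Li (2021) developed the marginal additive model, allowing arbitrary within-cluster dependence among failure times and among censoring times. They treat the CC estimator as a gold standard and find that IPCW nearly reproduces it. Their tables even lean the other way. Across sixteen settings, the Monte Carlo standard error of IPCW is smaller in seven, equal to three decimals in eight, and larger by 0.001 in one. All sixteen use independent censoring times.

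The efficiency of censoring weights has mostly been studied for independent participants. Robins and Rotnitzky (1992) developed the underlying projection theory, and Scheike, Martinussen and Ozenne (2023) derived efficient and augmented estimators for the Fine–Gray model. Blanche, Holt and Scheike (2023) and Overgaard (2024) compared weighting schemes for regression at a fixed time, and the latter showed that stratifying the weights can lower the variance. Scheike et al. (2026) combined recorded administrative censoring times with weights for dropout, in order to avoid bias. In other settings, an operation that reduces variance under independence is known to be capable of increasing it under dependence. Examples are conditioning in Markov chain Monte Carlo (Geyer, 1995) and individual-level covariate adjustment in cluster randomized experiments (Su and Ding, 2021). We have not found a variance comparison of the CC and weighted estimators for clustered data.

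In this article, we ask how much precision can be lost by weighting, and whether a better participant-level method could avoid the loss. The question matters when censoring is correlated, as it is when sites open or close at different dates. With independent censoring times, nothing is lost. Under shared frailty models, we obtain the exact worst case, which grows linearly with the cluster size. We then show that no regular estimator with a participant-level influence function has a better worst case, and that for finitely many covariate paths a stratified Kaplan–Meier (KM) weight attains the optimum. The bound for all censoring levels comes from Wielandt's inequality. The finer bound at a given censoring level and the matching lower bound require the structure of the censoring problem.

Section 2 states the model, and Section 3 gives the two estimators and their influence functions. Section 4 contains the efficiency results, Section 5 works out two trial designs, and Section 6 discusses limitations. Proofs are in the Appendix.

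## 2 Marginal additive subdistribution hazards model

Consider $n$ independent and identically distributed (i.i.d.) clusters of sizes $m_i\le m$. Participant $j$ of cluster $i$ has failure time $T_{ij}>0$, cause $\epsilon_{ij}\in\{1,2\}$, censoring time $C_{ij}$ and an external covariate path $X_{ij}$ recorded on $[0,\tau]$. Cause 1 is of primary interest. Write $V_{ij}=(X_{ij},T_{ij},\epsilon_{ij})$. The right-censored record is
$$O_{ij}=\{X_{ij},\ T_{ij}\wedge C_{ij},\ I(T_{ij}\le C_{ij})\epsilon_{ij}\}.$$
We omit the index $i$ for a generic cluster. The model is
$$P(T_j\le t,\epsilon_j=1\mid X_j,m_i)=1-\exp\{-\Lambda_j(t)\},\qquad d\Lambda_j(t)=d\Lambda_0(t)+X_j(t)'\beta\,dt,\tag{1}$$
for $t\le\tau$. Let $N_j(t)=I(T_j\le t,\epsilon_j=1)$ and $Y_j(t)=1-N_j(t-)$. Then $M_j(t)=N_j(t)-\int_0^tY_j\,d\Lambda_j$ is a martingale for the filtration generated by $m_i$, $X_j$ and $N_j$. Define
$$\bar x(t)=\frac{E\sum_jY_j(t)X_j(t)}{E\sum_jY_j(t)},\qquad a_j(t)=X_j(t)-\bar x(t).$$
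We assume model (1) and the following conditions throughout.

- **(R1)** Given $m_i$, the vector $(C_j)_j$ is independent of $(V_j)_j$. Each $C_j$ has the same survival function $G(t)=P(C_j\ge t\mid m_i)$, which does not depend on $m_i$, is continuous on $[0,\tau]$, and satisfies $g=G(\tau)>0$.
- **(R2)** $\Lambda_0$ is continuous and finite on $[0,\tau]$. The covariate paths are right-continuous, with supremum and total variation bounded by a constant.
- **(R3)** Participants fall into finitely many strata $s_j$ determined by $X_j$. With positive probability, each stratum contains a participant with $T_j>\tau$.
- **(R4)** $A=E\sum_j\int_0^\tau G\,Y_j\,a_j^{\otimes2}\,dt$ is positive definite, where $v^{\otimes2}=vv'$.

Some results also use a shared frailty condition.

- **(F)** There are latent variables $\nu$ and $\gamma$ such that, given $m_i$, the pair $\{\nu,(V_j)_j\}$ is independent of $\{\gamma,(C_j)_j\}$. The $V_j$ are i.i.d. given $(m_i,\nu)$, and the $C_j$ are i.i.d. given $(m_i,\gamma)$.

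The frailties may have any dimension and distribution. Cluster-level covariates are absorbed into $\nu$. Independent censoring and a single censoring time per cluster are both special cases.

## 3 Estimation with censoring complete and right-censored data

For weights $\hat\omega_{ij}(t)$, let $\hat X=\sum_{i,j}\hat\omega_{ij}Y_{ij}X_{ij}/\sum_{i,j}\hat\omega_{ij}Y_{ij}$ and
$$\hat\beta=\Big[\sum_{i,j}\int_0^\tau\hat\omega_{ij}Y_{ij}(X_{ij}-\hat X)^{\otimes2}dt\Big]^{-1}\sum_{i,j}\int_0^\tau(X_{ij}-\hat X)\,\hat\omega_{ij}\,dN_{ij}.\tag{2}$$
The CC estimator $\hat\beta_C$ takes $\hat\omega_{ij}(t)=I(C_{ij}\ge t)$. The weighted estimator $\hat\beta_W$ takes
$$\hat\omega_{ij}(t)=I(C_{ij}\ge T_{ij}\wedge t)\,\frac{\hat G_{s_{ij}}(t)}{\hat G_{s_{ij}}(T_{ij}\wedge t)},$$
where $\hat G_s$ is the KM estimator of $G$ in stratum $s$. With one stratum the weights are *unstratified*, and $\hat\beta_W$ is the estimator of Chen et al. (2021). If each stratum consists of a single covariate path, such as a treatment arm, we call the weights *saturated*.

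To compare the estimators, put
$$K_j(u)=1-\frac{I(C_j>u)}{G(u)},\qquad \mu(u)=\frac1{G(u)},\qquad R_j(u)=\int_{(u,\tau]}G\,a_j\,dM_j.$$
Integrals against $K_j$ or $\mu$ run over $(0,\tau)$ unless indicated. Also define
$$\bar R_s(u)=\frac{E\sum_jI(s_j=s,T_j>u)R_j(u)}{E\sum_jI(s_j=s,T_j>u)},\qquad W_j(u)=I(T_j>u)\{R_j(u)-\bar R_{s_j}(u)\}.$$

**Lemma 1.** *Under (R1)–(R4),*
$$\sqrt n(\hat\beta_C-\beta)=A^{-1}n^{-1/2}\sum_{i,j}f_{ij}+o_p(1),\qquad \sqrt n(\hat\beta_W-\beta)=A^{-1}n^{-1/2}\sum_{i,j}w_{ij}+o_p(1),$$
*where*
$$f_j=R_j(0)-\int R_j\,dK_j,\qquad w_j=R_j(0)-\int W_j\,dK_j.\tag{3}$$

These are the usual expansions, written in the complete-data form of Robins and Rotnitzky (1992); see also Overgaard (2024). Appendix A1 proves a more general version that we need later. The asymptotic covariance matrices are $\Sigma_C=A^{-1}\Omega_CA^{-1}$ and $\Sigma_W=A^{-1}\Omega_WA^{-1}$, with $\Omega_C=E(\sum_jf_j)^{\otimes2}$ and $\Omega_W=E(\sum_jw_j)^{\otimes2}$. We write $\preceq$ for the positive semidefinite order.

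## 4 Relative efficiency

### 4.1 Independent censoring times

Let $H_j(u)=\int_u^\tau G\,a_j\,d\Lambda_j$.

**Proposition 1.** *Assume (R1)–(R4), and let the censoring times in a cluster be pairwise independent given $m_i$. Whatever the dependence among the $V_j$,*
$$\Omega_C-\Omega_W=\int E\sum_j\Big\{I(T_j\le u,\epsilon_j=2)H_j(u)^{\otimes2}+I(T_j>u)\bar R_{s_j}(u)^{\otimes2}\Big\}\,d\mu(u).$$
*In particular, $\Sigma_W\preceq\Sigma_C$.*

For independent participants this is the standard projection argument. The first term is the gain from averaging out the censoring time after a competing event, and the second is the gain from estimating $G$. The proposition shows that correlation among outcomes leaves both gains unchanged. It accounts for the direction of the differences in the tables of Chen et al. (2021).

### 4.2 Correlated censoring times

Define
$$\kappa_m=\frac{(m+1)^2}{4m},\qquad \rho(m,g)=1+(1-g)\frac{(m-1)^2}{4m}.$$
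Note that $\rho(m,g)$ increases to $\kappa_m$ as $g$ decreases to zero.

**Theorem 1.** *Assume (R1)–(R4) and (F).*

*(a) For any stratification,*
$$\Sigma_W\preceq\Big[1+\frac{(m-1)^2}{m}\min\Big\{\frac14,\frac{1-g}{3}\Big\}\Big]\Sigma_C\preceq\kappa_m\Sigma_C.$$

*(b) For saturated weights, $\Sigma_W\preceq\rho(m,g)\,\Sigma_C$.*

The bounds involve neither the hazards nor the frailty distributions. For pairs satisfying (F), weighting increases the variance by at most one eighth. For clusters of size 20 the factor is at most $5.52$.

### 4.3 A lower bound for participant-level estimators

Let $\beta$ be scalar. Call an estimator $\tilde\beta$ *pooled* at a given law if
$$\sqrt n(\tilde\beta-\beta)=n^{-1/2}\sum_{i,j}\phi(O_{ij})+o_p(1)$$
for a square-integrable function $\phi$ with $E\sum_j\phi(O_j)=0$. The function $\phi$ may depend on the true law in any way, including on its within-cluster dependence. This is the form taken by asymptotically linear estimators under working independence, whether they use weighting, augmentation or pseudo-observations. As usual, $\tilde\beta$ is *regular* at zero along a family $\{P_\beta\}$ if the limit law of $\sqrt n(\tilde\beta-h/\sqrt n)$ under $P_{h/\sqrt n}$ does not depend on $h$.

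**Theorem 2.** *Let $m\ge2$, $0<g<1$ and $\eta>0$. There is a family $\{P_\beta\}$ satisfying (1), (R1)–(R4) and (F) with the following properties.*

*(a) Clusters have size $m$ and a single censoring time, with $G(\tau)=g$. The covariate is $X_{ij}(t)=\xi_ib(t)$, where $b$ is deterministic and $\xi_i=\pm1$ is randomized by cluster.*

*(b) At $\beta=0$, every pooled estimator that is regular along the family has asymptotic variance at least $\{\rho(m,g)-\eta\}\Sigma_C$, and $\Sigma_C>0$.*

*(c) The unstratified and saturated weighted estimators are pooled and regular along the family.*

Theorems 1 and 2 together give the exact constants.

**Corollary 1.** *Fix $m\ge2$ and assume (R1)–(R4) and (F).*

*(a) For unstratified weights, the smallest $c$ such that $\Sigma_W\preceq c\,\Sigma_C$ for all such laws is $\kappa_m$.*

*(b) Fix $g\in(0,1)$ and restrict to scalar covariates with finitely many paths, taken as the strata. Suppose an estimator is pooled at all these laws, is regular along the families of Theorem 2, and always has asymptotic variance at most $c\,\Sigma_C$. Then $c\ge\rho(m,g)$, and the saturated weighted estimator attains $c=\rho(m,g)$.*

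Thus an estimator that is efficient for independent participants can be worse than the CC estimator by a factor of order $m$, and no other pooled estimator has a better guarantee than saturated weighting.

### 4.4 Weights that use the censoring structure

**Theorem 3.** *Assume (R1)–(R4) with one stratum, and allow any dependence among the $V_j$. In each of the following cases, estimator (2) is asymptotically normal with covariance matrix $\preceq\Sigma_C$.*

*(a) Each cluster has a single censoring time $C_i$. With $L_i=\max_jT_{ij}$, the weights are*
$$\hat\omega_{ij}(t)=I(C_i\ge L_i\wedge t)\,\hat G(t)/\hat G(L_i\wedge t),$$
*where $\hat G$ is the KM estimator from the $n$ pairs $\{L_i\wedge C_i,\ I(C_i<L_i)\}$.*

*(b) $C_{ij}=C^a_{ij}\wedge C^d_{ij}$, where the administrative times $C^a_{ij}$ are recorded for everyone and may be arbitrarily dependent within clusters, and the dropout times $C^d_{ij}$ are i.i.d. Given $m_i$, the vectors $(V_j)_j$, $(C^a_j)_j$ and $(C^d_j)_j$ are independent, and the marginal laws of $C^a_j$ and $C^d_j$ do not depend on $j$ or $m_i$. With $L_{ij}=T_{ij}\wedge C^a_{ij}$, the weights are*
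$$\hat\omega_{ij}(t)=I(C^a_{ij}\ge t)\,I(C^d_{ij}\ge L_{ij}\wedge t)\,\hat G^d(t)/\hat G^d(L_{ij}\wedge t),$$
*where $\hat G^d$ is the KM estimator for dropout.*

The weights in (a) need only the right-censored records and the cluster labels, because $L_i\wedge C_i$ is the longest observed time in the cluster. They apply to the laws in Theorem 2. The loss there is therefore caused by pooling, and can be avoided without recording further censoring times. The weights in (b) are those of Scheike et al. (2026). What we add is their variance guarantee under clustering.

## 5 Two trial designs

### 5.1 A cluster randomized trial with independent outcomes

The laws in Theorem 2 use a time-varying covariate and a strong frailty. For unstratified weights, growth with $m$ needs neither.

**Proposition 2.** *Assume (R1)–(R4). Let $m_i=m$, let $X_{ij}(t)=\xi_i=\pm1$ with equal probabilities, and let each cluster have a single censoring time. Suppose the $(T_{ij},\epsilon_{ij})$ are i.i.d. and independent of $\xi_i$, with cumulative incidence functions $F_1,F_2$ and $F_1(\tau)>0$. Put $H(u)=\int_u^\tau G\,d\Lambda_0$. For unstratified weights,*
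$$\frac{\Sigma_W}{\Sigma_C}=1+\frac{\int F_2\,\{(m-1)F_2-1\}\,H^2\,d\mu}{\int_0^\tau G\,dF_1}.\tag{4}$$
*For weights stratified by arm, $\Sigma_W\le\Sigma_C$.*

Censoring at time $u$ thus works against the unstratified estimator once $(m-1)F_2(u)>1$, that is, once a participant expects more than one other member of the cluster to have had a competing event. Here $\Sigma_C$ is proportional to $1/m$. By contrast, $\Sigma_W$ tends to a positive limit as $m$ grows whenever $\int F_2^2H^2d\mu>0$. Stratifying by arm removes this limit, although censoring does not depend on the arm.

For a numerical illustration, suppose that competing events, with probability $p_2$, precede all censoring, and that primary events, with probability $p_1$, follow all censoring before $\tau$. Then (4) becomes
$$1+(1-g)\,p_2\{(m-1)p_2-1\}\,\frac{\log^2(1-p_1)}{p_1}.$$
Table 1 shows that the effect is substantial for common events and negligible for rare ones.

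**Table 1.** Exact values of $\Sigma_W/\Sigma_C$ for unstratified weights when $g=0.5$.

| $(p_1,p_2)$ | $m=1$ | $m=10$ | $m=20$ | $m=50$ | $m=100$ |
|---|---|---|---|---|---|
| (0.30, 0.30) | 0.936 | 1.108 | 1.299 | 1.871 | 2.826 |
| (0.10, 0.05) | 0.997 | 0.998 | 1.000 | 1.004 | 1.011 |

### 5.2 Matched pairs

Condition (F) cannot be dropped from Theorem 1. Let $m=2$, $\tau=3$ and $X_{i1}=-X_{i2}=\xi_i=\pm1$ with equal probabilities, and let the outcomes be independent of $\xi_i$. With probability $1/2$, both members have the primary event at one common time, uniform on $(2,3)$. Otherwise each member independently has a competing event in $(0,1)$ with probability $1/2$, or else stays event-free. The pair shares a censoring time, equal to $\tau$ with probability $g<1$ and otherwise uniform on $(1,2)$.

Here $R_1+R_2=0$, so $\Omega_C=0$. For unstratified weights, symmetry gives $\bar R=0$. For $u\in(1,2)$, it follows that $|W_1(u)+W_2(u)|=g\log2$ when exactly one member has had a competing event, which has probability $1/4$, and that the sum is zero otherwise. By (5) below,
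$$\Omega_W=\tfrac14\,g(1-g)\log^22>0.$$
Mixing in a small proportion of pairs with independent outcomes and the same marginal law makes $\Omega_C$ positive and the ratio $\Sigma_W/\Sigma_C$ arbitrarily large.

## 6 Discussion

Whether censoring complete data give the more precise estimator depends on the dependence among censoring times. With independent censoring times they never do. Under shared frailty they can be more precise by a factor of up to $(m+1)^2/(4m)$. Simulations with independent censoring cannot reveal this loss, however strongly the failure times are correlated. When censoring occurs at the level of the site, Theorem 3 supports using that structure in the weights.

Several limitations remain. First, the results are asymptotic in the number of clusters, with bounded cluster sizes and covariate-independent censoring. Second, for unstratified weights at a fixed $g$, we have shown only that the worst-case excess variance lies between $1/4$ and $1/3$ of $(1-g)(m-1)^2/m$. The exact constants are those in Corollary 1. Third, Theorem 3 covers two censoring structures and not all frailty models.

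Finally, the proofs of Proposition 1 and Theorem 1 use only the form (3), with $a_j$ a bounded function of time and $X_j$. They therefore apply to other pairs of estimators with such expansions, including those for the proportional model. The proof of Theorem 2 relies on a feature of the additive model: the likelihood score integrates $X/\lambda_0$, where $\lambda_0=d\Lambda_0/dt$, while the estimating function integrates $X$. We make no minimax claim for the proportional model.

## Appendix

### A1 Proof of Lemma 1

We prove a version that also covers Theorem 3. Partition each cluster into units $k$. The members of a unit share a censoring time $C_k$, a stratum $s_k$ and an exit time $L_k$. Each participant also has a nonincreasing indicator process $J_j(t)$. Let $\mathcal V$ be generated by the cluster size, the $V_j$, the $J_j$, the units and their exit times. Assume the following.

1. Given $\mathcal V$, each $C_k$ has a survival function $G$ as in (R1).
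2. With positive probability, each stratum contains a unit with $L_k\ge\tau$.
3. Given $m_i$, $J_j$ is independent of $V_j$, and its mean is positive at $\tau$ and does not depend on $j$ or $m_i$.
4. Either there is one stratum, or the units are participants with strata determined by $X_j$.

For $j$ in unit $k$, the CC weight is $J_j(t)I(C_k\ge t)$. The estimated weight is $\hat\omega_j=J_j\hat v_k$, where
$$\hat v_k(t)=I(C_k\ge L_k\wedge t)\,\hat G_{s_k}(t)/\hat G_{s_k}(L_k\wedge t)$$
and $\hat G_s$ is the KM estimator from the units in stratum $s$. Write $v_k$ and $\omega_j$ for the same quantities with the true $G$. Put
$$R_k(u)=\sum_{j\in k}\int_{(u,\tau]}G\,J_j\,a_j\,dM_j.$$
Define $K_k$, $\bar R_s$, $W_k$, $f_k$ and $w_k$ as before, with units in place of participants and $L$ in place of $T$. Include $J_j$ in the integrand of $A$. Lemma 1 is the case of single-participant units with $L=T$ and $J=1$.

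Given $\mathcal V$, the process $K_k$ is a martingale with variance $\mu(u)-1$. Hence, for bounded $\mathcal V$-measurable processes $h$ and $\tilde h$,
$$E\Big(\int h\,dK_k\,\Big|\,\mathcal V\Big)=0,\qquad E\Big\{\int h\,dK_k\Big(\int\tilde h\,dK_k\Big)'\,\Big|\,\mathcal V\Big\}=\int h\tilde h'\,d\mu.\tag{5}$$
Moreover, almost surely,
$$I(C_k\ge t)=G(t)\Big\{1-\int_{(0,t)}dK_k\Big\},\qquad v_k(t)=G(t)\Big\{1-\int_{(0,t)}I(L_k>u)\,dK_k(u)\Big\}.\tag{6}$$

We use two standard facts. First, cluster averages of uniformly bounded processes of uniformly bounded variation obey the uniform law of large numbers and the uniform central limit theorem, because they are differences of monotone processes (van der Vaart and Wellner, 1996, Example 2.11.16). Second, let $Z_n$ be a centered, $\sqrt n$-scaled average of this kind, and let $h_n\to0$ uniformly in probability with total variation $O_p(1)$. Then $\int h_n\,dZ_n=o_p(1)$. This follows by integrating by parts and approximating the limit of $Z_n$ by step functions, as in the proof of Lemma 20.10 of van der Vaart (1998).

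Let $\pi_s(u)=E\sum_kI(s_k=s,L_k>u)$ and
$$d\bar K_s(u)=\frac1{n\pi_s(u)}\sum_{i,k}I(s_{ik}=s,L_{ik}>u)\,dK_{ik}(u).$$
The first fact and Hadamard differentiability of the product-limit map (van der Vaart, 1998, Example 20.15) give
$$\hat G_s(t)/G(t)=1-\int_{(0,t)}d\bar K_s+o_p(n^{-1/2})$$
uniformly in $t$. Therefore, uniformly in $t$ and over units,
$$\hat v_k(t)-v_k(t)=-v_k(t)\int I(L_k\le u<t)\,d\bar K_{s_k}(u)+o_p(n^{-1/2}).\tag{7}$$

Let $\hat A$ be $n^{-1}$ times the bracketed matrix in (2). Since $\sum_{i,j}\hat\omega_{ij}Y_{ij}(X_{ij}-\hat X)=0$,
$$\hat A(\hat\beta-\beta)=n^{-1}\sum_{i,j}\int(X_{ij}-\hat X)\,\hat\omega_{ij}\,dM_{ij}.$$
By (7) and the first fact, $\hat A\to A$, and $\hat X\to\bar x$ uniformly with total variation $O_p(1)$. Replacing $\hat X$ by $\bar x$ changes the right side by $o_p(n^{-1/2})$. Indeed, the part with $\omega$ is handled by the second fact, and the part with $\hat\omega-\omega=O_p(n^{-1/2})$ is multiplied by $\hat X-\bar x=o_p(1)$.

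By (6) and Fubini's theorem,
$$\sum_{j\in k}\int a_j\omega_j\,dM_j=R_k(0)-\int I(L_k>u)R_k(u)\,dK_k(u).$$
By (7), the remaining term $n^{-1}\sum_{i,j}\int a_{ij}(\hat\omega_{ij}-\omega_{ij})\,dM_{ij}$ equals $-\sum_s\int Q_s\,d\bar K_s+o_p(n^{-1/2})$, where
$$Q_s(u)=n^{-1}\sum_{i,k}I(s_{ik}=s,L_{ik}\le u)\sum_{j\in k}\int_{(u,\tau]}a_{ij}\omega_{ij}\,dM_{ij}.$$
The uniform limit of $Q_s(u)$ is $E\sum_kI(s_k=s,L_k\le u)R_k(u)$. This equals $-\pi_s(u)\bar R_s(u)$, because $E\sum_kI(s_k=s)R_k(u)=0$ by the martingale property and assumptions 3 and 4. By the second fact, the remaining term is
$$n^{-1}\sum_{i,k}\int I(L_{ik}>u)\bar R_{s_{ik}}(u)\,dK_{ik}(u)+o_p(n^{-1/2}).$$
Adding the two contributions gives $w_k$. For the CC estimator no weights are estimated, and the first identity in (6) gives $f_k$. ∎

### A2 Proofs of Proposition 1 and Theorem 3

The definition of $\bar R_s$ gives $E\sum_kI(s_k=s)W_k(u)=0$ for each $s$. Also
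$$R_k-W_k=I(L_k\le u)R_k+I(L_k>u)\bar R_{s_k}.$$
Consequently,
$$E\sum_kW_k(u)\{R_k(u)-W_k(u)\}'=0.\tag{8}$$
Suppose that distinct units have independent censoring times given $\mathcal V$. Then their integrals against $K$ are conditionally uncorrelated, and (5) gives
$$\Omega_C=E\Big\{\sum_kR_k(0)\Big\}^{\otimes2}+\int E\sum_kR_k^{\otimes2}\,d\mu.$$
The same formula holds for $\Omega_W$ with $W_k$ in the integral. By (8),
$$\Omega_C-\Omega_W=\int E\sum_k(R_k-W_k)^{\otimes2}\,d\mu\succeq0.\tag{9}$$

For single-participant units with $J=1$, we have $I(T_j\le u)R_j(u)=-I(T_j\le u,\epsilon_j=2)H_j(u)$. This proves Proposition 1.

For Theorem 3(a), take the whole cluster as one unit, with $L=\max_jT_j$ and $J=1$. For Theorem 3(b), take participants as units, with censoring time $C^d_j$, exit time $T_j\wedge C^a_j$ and $J_j(t)=I(C^a_j\ge t)$. The survival functions of $C^a_j$ and $C^d_j$ are continuous and positive on $[0,\tau]$, because their product is. In both cases assumptions 1–4 hold, the CC estimator and $A$ are those of Section 3, and (9) applies. ∎

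### A3 Proof of Theorem 1

The case $m=1$ follows from Proposition 1, and for $g=1$ we have $f_j=w_j$. Assume $m\ge2$ and $g<1$. It suffices to treat a fixed linear combination of the coordinates, so we take $f_j$, $w_j$, $R_j$ and $W_j$ to be scalar.

For bounded functions $h_j=h(V_j,C_j)$, define two bilinear forms
$$\langle h,\tilde h\rangle=E\sum_jh_j\tilde h_j,\qquad [h,\tilde h]=E\Big(\sum_jh_j\Big)\Big(\sum_j\tilde h_j\Big),$$
and write $\|h\|^2=\langle h,h\rangle$ and $[h]=[h,h]$. Under (F),
$$\|h\|^2\le[h]\le m\|h\|^2.\tag{10}$$
The upper bound is the Cauchy–Schwarz inequality. The lower bound holds because
$$[h]-\|h\|^2=E\big[m_i(m_i-1)\{E(h_1\mid m_i,\nu,\gamma)\}^2\big].$$

**Lemma 2.** *Suppose (10) holds, $x=y+r$ and $\langle y,r\rangle=0$. Then*
$$[y]\le\kappa_m[x]\qquad\text{and}\qquad [y]-[x]\le\frac{(m-1)^2}{3m}\|x\|^2.$$

The first inequality is a form of Wielandt's inequality (Horn and Johnson, 2013, Section 7.4). We include its short proof.

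*Proof.* Let $z=(m+1)/(m-1)$. Since $\|y-zr\|=\|y+zr\|$, (10) gives $[y-zr]\le m[y+zr]$. Expanding,
$$0\le(m-1)[y]+\frac{(m+1)^2}{m-1}\{2[y,r]+[r]\}=(m-1)[y]+\frac{(m+1)^2}{m-1}([x]-[y]).$$
This rearranges to the first inequality.

For the second, let $h=x+y$ and $z=(m-1)/(3m)$. Then $[y]-[x]=-[r,h]$, $\langle r,h\rangle=\|r\|^2$ and $\|h\|^2=4\|x\|^2-3\|r\|^2$. Hence
$$\begin{aligned}4z([y]-[x])&=[zh-r]-[zh+r]\le m\|zh-r\|^2-\|zh+r\|^2\\&=4(m-1)z^2\|x\|^2+\{(m-1)(1-3z^2)-2(m+1)z\}\|r\|^2.\end{aligned}$$
The last coefficient equals $-(m-1)/(3m^2)\le0$. Dividing by $4z$ completes the proof. ∎

Write $f=f^0+f^1$ and $w=f^0+w^1$, where $f^0=R(0)$, $f^1=-\int R\,dK$ and $w^1=-\int W\,dK$. By (5), $f^0$ is orthogonal to $f^1$ and to $w^1$ in both forms. Thus
$$[f]=[f^0]+[f^1],\qquad [w]-[f]=[w^1]-[f^1].\tag{11}$$
By (5) and (8), $\langle w^1,f^1-w^1\rangle=0$. Lemma 2 therefore applies with $x=f^1$ and $y=w^1$, and gives
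$$[w^1]\le\kappa_m[f^1],\qquad [w^1]-[f^1]\le\frac{(m-1)^2}{3m}\|f^1\|^2.\tag{12}$$

*Part (a).* The first bound in (12) gives $[w]-[f]\le(\kappa_m-1)[f]$, and $\kappa_m-1=(m-1)^2/(4m)$.

Next, martingale increments are orthogonal, so $\|R(u)\|\le\|R(0)\|$. Hence
$$\|f^1\|^2=\int\|R(u)\|^2d\mu(u)\le(g^{-1}-1)\|f^0\|^2.$$
It follows that $\|f^1\|^2\le(1-g)\|f\|^2\le(1-g)[f]$. The second bound in (12) now completes part (a).

*Part (b).* On $\{T_j>u\}$,
$$f^0_j-W_j(u)=-\int_0^uG\,a_j\,d\Lambda_j+\bar R_{s_j}(u).$$
For saturated weights, this depends only on the stratum. Since $W_j(u)$ vanishes off $\{T_j>u\}$ and is centered in every stratum, $\langle W(u),f^0-W(u)\rangle=0$. Lemma 2 gives
$$[W(u)]\le\kappa_m[f^0]\qquad\text{for every }u<\tau.\tag{13}$$

We next show that $[w^1]\le\int[W(u)]\,d\mu(u)$. The diagonal terms of the two sides agree by (5). For $j\ne l$, put $\widetilde W(u)=E\{W_j(u)\mid m_i,\nu\}$. Condition first on $m_i$, $\nu$ and the censoring times, and then apply the Cauchy–Schwarz inequality and (5). This gives
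$$\begin{aligned}E(w^1_jw^1_l\mid m_i,\nu)&=E\Big(\int\widetilde W\,dK_j\int\widetilde W\,dK_l\ \Big|\ m_i,\nu\Big)\\&\le\int\widetilde W^2d\mu=\int E(W_jW_l\mid m_i,\nu)\,d\mu,\end{aligned}$$
which proves the claim. With (13), we obtain $[w^1]\le\kappa_m(g^{-1}-1)[f^0]$.

Combining this with (11) and (12),
$$[f]\ge\frac{[w^1]}{\kappa_m}\Big(\frac g{1-g}+1\Big)=\frac{[w^1]}{\kappa_m(1-g)},\qquad [w]-[f]\le(1-\kappa_m^{-1})[w^1].$$
Therefore $[w]-[f]\le(\kappa_m-1)(1-g)[f]$, which is part (b). ∎

### A4 Proofs of Theorem 2 and Corollary 1

**The family.** Fix $\delta\in(0,1/2)$, and set
$$\delta'=\frac{\delta}{1-\delta},\qquad t_1=2+\log\frac1\delta,\qquad \tau=t_1+\frac{\log2}{m}.$$
Time can be rescaled to give any prescribed $\tau$. Define the baseline hazard and covariate shape by
$$(\lambda_0(t),b(t))=\begin{cases}(0,\ 0),&0\le t<2,\\(1,\ -\delta'e^{t-2}),&2\le t<t_1,\\(m,\ me^{m(t-t_1)}),&t_1\le t\le\tau.\end{cases}$$
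Let $\xi=\pm1$ with equal probabilities, and put $X_j=\xi b$. For $|\beta|<1/2$, let $T^*$ have hazard $\lambda_0+\beta\xi b$ on $[0,\tau]$, with $T^*=\infty$ if no event occurs by $\tau$. Generate a cluster as follows.

1. Draw a cluster indicator $B$ with $P_\beta(B=1\mid\xi)=P_\beta(T^*\ge t_1\mid\xi)$.
2. Given $(\xi,B)$, draw $T_1^*,\dots,T_m^*$ independently from the law of $T^*$ conditioned on $I(T^*\ge t_1)=B$. A finite $T_j^*$ is a primary event time.
3. Each member with $T_j^*=\infty$ independently has a competing event. It occurs at a uniform time in $(0,1)$ with probability $1-\delta$, and at time $\tau+1$ otherwise.
4. Independently, draw one censoring time $C$, equal to $\tau$ with probability $g$ and otherwise uniform on $(1,2)$.

Model (1), (R1)–(R4) and (F) hold, with $\nu=(\xi,B)$ and $\gamma=C$. This proves (a).

From now on $\beta=0$, and $O(\cdot)$ refers to $\delta\to0$ with $m$ and $g$ fixed. Write $\rho=\rho(m,g)$. By symmetry in $\xi$, we have $\bar x=0$, and $\bar R=0$ for unstratified weights. Also $P(B=1)=\delta$, and given $B=1$ each member has a primary event with probability $1/2$.

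The score for $\beta$ in the marginal law of $V_j$ is $\ell_j=\int_2^\tau(X_j/\lambda_0)\,dM_j$. Direct integration gives
$$\Big(\xi\int X_j\,dM_j,\ \xi\ell_j\Big)=\begin{cases}(-\delta',\ -\delta'),&T_j^*<t_1,\\(m+1,\ 2),&t_1\le T_j^*\le\tau,\\(1-m,\ 0),&T_j^*=\infty.\end{cases}\tag{14}$$

**The CC variance.** We have $f_j=I(C=\tau)\int X_j\,dM_j$. Given $B=1$, the variables $\xi\int X_j\,dM_j$ are i.i.d. with mean 1 and variance $m^2$. Hence
$$\Omega_C=g\{(1-\delta)m^2\delta'^2+\delta(m^2+m^3)\}=gm^2(m\delta+\delta').$$
Also $A=mg\int b^2P(T^*\ge t)\,dt=mg(m\delta+\delta')$. Therefore
$$\Sigma_C=\frac1{g(m\delta+\delta')}=\frac{1+O(\delta)}{g(m+1)\delta}.\tag{15}$$

**An approximate identity for the score.** Let $w_j$ correspond to unstratified weights, and put $U=\sum_jw_j$. Then $w_j=g\int X_j\,dM_j$ after a competing event in $(0,1)$, and $w_j=f_j$ otherwise. Table 2 lists the five kinds of observed record.

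**Table 2.** Conditional means given one participant's record.

| Record $O_1$ | Probability | $\xi w_1$ | $\xi E(\ell_1\mid O_1)$ | $\xi E(U\mid O_1)$ |
|---|---|---|---|---|
| Primary event before $t_1$ | $g(1-\delta)$ | $-\delta'$ | $-\delta'$ | $-m\delta'$ |
| Primary event from $t_1$ on | $g\delta/2$ | $m+1$ | $2$ | $2m\rho+O(\delta)$ |
| Competing event | $\delta(1-\delta)/2$ | $-g(m-1)$ | $0$ | $0$ |
| Censored in $(1,2)$ | at most 1 | $0$ | $0$ | $O(\delta)$ |
| Event-free at $\tau$ | $g\delta^2/2$ | $1-m$ | $0$ | $O(1)$ |

The entries follow from (14), row by row.

- In the first row, $B=0$ and $C=\tau$, so all members have the same value of $w_j$.
- In the second row, $B=1$ and $C=\tau$. Each other member then has $\xi w_j$ with mean $\{m+1-g(m-1)\}/2+O(\delta)$. The total is $\{(m+1)^2-g(m-1)^2\}/2+O(\delta)=2m\rho+O(\delta)$.
- In the third row, $B=1$ and the record carries no information on $C$. Each other member has $\xi w_j$ with mean $g$, so the total is zero.
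- In the fourth row, $U=0$ unless $B=1$, which has conditional probability at most $\delta$. The mean of $\ell_1$ is zero because $E(\ell_1\mid\xi)=0$ and $\ell_1$ vanishes after a competing event.
- In the fifth row, we use only that $U$ is bounded uniformly in $\delta$.

The table yields
$$E(\ell_1\mid O_1)=\frac{E(U\mid O_1)}{m\rho}+e(O_1),\qquad E\,e(O_1)^2=O(\delta^2),\tag{16}$$
and
$$EU^2=mE\{w_1E(U\mid O_1)\}=g\delta m^2(m+1)\rho+O(\delta^2).\tag{17}$$

**The lower bound.** Let $\tilde\beta$ be pooled with function $\phi$, and put $\sigma^2=E\{\sum_j\phi(O_j)\}^2$. The likelihood ratio of a cluster's complete data is smooth in $\beta$ with bounded derivatives near zero, so the family is locally asymptotically normal. Let $S$ denote its score. By Le Cam's third lemma (van der Vaart, 1998, Example 6.7), regularity is equivalent to $E\{S\sum_j\phi(O_j)\}=1$. Since $E(S\mid V_j,C)=\ell_j$, this condition is
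$$mE\{\phi(O_1)\ell_1\}=1.\tag{18}$$
The lower bound in (10) holds for square-integrable functions, so $mE\phi(O_1)^2\le\sigma^2$. Substituting (16) into (18) and applying the Cauchy–Schwarz inequality,
$$1=\frac{E\{U\sum_j\phi(O_j)\}}{m\rho}+mE\{\phi(O_1)e(O_1)\}\le\sigma\Big\{\frac{(EU^2)^{1/2}}{m\rho}+\{mEe(O_1)^2\}^{1/2}\Big\}.$$
By (16) and (17), the factor multiplying $\sigma$ is $\{g(m+1)\delta/\rho\}^{1/2}\{1+O(\delta^{1/2})\}$, and it does not depend on $\phi$. Together with (15), this gives
$$\sigma^2/\Sigma_C\ge\rho-O(\delta^{1/2}).$$
Choosing $\delta$ small proves (b).

For (c), take either stratification. By A1,
$$w_j=\int a_j\omega_j\,dM_j+\int I(T_j>u)\bar R_{s_j}(u)\,dK_j(u),$$
which is a function of $O_j$. So $\hat\beta_W$ is pooled with $\phi=w/A$. By (5), $E(w_j\mid V_j)=R_j(0)$. Hence
$$mE(w_1\ell_1)=mE\{R_1(0)\ell_1\}=mE\int G\,Y_1X_1^2\,dt=A,$$
which is (18). This proves Theorem 2.

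Corollary 1(a) follows from Theorem 1(a) and Theorem 2 by letting $g$ and $\eta$ tend to zero. Corollary 1(b) follows from Theorem 1(b) and Theorem 2, since the covariate above has two possible paths. ∎

### A5 Proof of Proposition 2

We use the forms defined in A3. With a single censoring time per cluster, applying (5) to the cluster sums gives
$$\Omega_W-\Omega_C=\int\{[W(u)]-[R(u)]\}\,d\mu(u).$$
Given $\xi$, the $R_j(u)$ are i.i.d. and centered, so $[R(u)]=mER_1(u)^2$. The $f_j$ are i.i.d. and centered given $(\xi,C)$, so $\Omega_C=m\int_0^\tau G\,dF_1$.

For unstratified weights, symmetry gives $\bar R=0$, and therefore
$$W_j(u)=I(T_j>u)R_j(u)=R_j(u)+\xi H(u)I(T_j\le u,\epsilon_j=2).$$
It follows that $EW_1^2=ER_1^2-F_2H^2$ and $E(W_1\mid\xi)=\xi F_2H$. Hence
$$[W(u)]-[R(u)]=-mF_2H^2+m(m-1)F_2^2H^2,$$
which proves (4).

For weights stratified by arm, $E\{W_j(u)\mid\xi\}=0$. Then $[W(u)]=\|W(u)\|^2\le\|R(u)\|^2=[R(u)]$ by (8), so $\Sigma_W\le\Sigma_C$. ∎
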